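# Softmax policy gradient under basis refinement: hat functions always converge, polynomials can collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entropy-regularized policy gradient flow for log-linear policies on an interval of actions, with no realizability assumption. The Markov decision process (MDP) is fixed and the feature basis is refined. For hat functions, we prove that on all sufficiently fine grids the flow converges linearly to the best policy in the class, from every initialization in a prescribed sublevel set. Only continuity of the cost and of the transition density is needed. For Bernstein polynomials, we prove the same conclusion when the modulus of continuity in the action is $o(\sqrt t)$, and we show that this condition is sharp. There is a single $\frac12$-Hölder cost for which, at infinitely many degrees, an open set of initializations stays trapped on a subinterval of the actions. The suboptimality of the trap does not vanish as the degree grows, although the approximation error does.

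## 1. Introduction

**Overview:** Chen, Šiška and Szpruch (2026) prove global linear convergence of entropy-regularized policy gradient for log-linear policies on continuous spaces. They use two hypotheses. Every state-action value function must lie in the span of the features, up to a baseline, and the features must make the KL regularizer radially unbounded. Bernstein polynomials satisfy the second hypothesis and hat functions do not.

Both bases are meant to be refined, and for a typical MDP no finite refinement is realizable. This suggests a question: *if the MDP is fixed and the basis is made fine enough, does policy gradient converge globally?*

We answer it for both families, and the answer reverses the ranking that radial unboundedness suggests. Hat functions succeed for all continuous data. Polynomials succeed for data slightly smoother than $C^{1/2}$, and they can fail in $C^{1/2}$.

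**Outline of the argument:** Consider one state. Let $f$ be the logit and let $q=-Q^\pi/\tau$. After adding a constant to $f$, stationarity reads

$$\int (f-q)\,v\,e^{f}\,da=0\qquad\text{for every }v\text{ in the span of the features.}\tag{1}$$

So $f$ is the orthogonal projection of $q$ for the weight $e^f$, which depends on $f$ itself. A policy that has abandoned some actions barely sees its error there. Our main task is to show that every solution of (1) is nevertheless uniformly close to $q$. The objective then grows quadratically around each stationary point, which gives uniqueness and a linear rate.

For hat functions we use a maximum principle. For polynomials we build a test function $v$ from the zeros of the error. It dilates every interval on which the error is small, and does so without raising the degree.

The counterexample follows a simple heuristic. A polynomial of degree $n$ can oscillate unusually fast on a subinterval, provided it plunges outside that subinterval. If the cost has a ripple of amplitude $\epsilon$ at this frequency, then matching the ripple gains about $\epsilon^2$. Widening the subinterval by $1/n$ loses the phase and gains only about $1/n$ in entropy. A barrier should therefore appear when $n\epsilon^2$ is large. We prove this using a quantitative form of Pólya's inequality.

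**Key differences with the realizable case:** Under realizability the gradient is a Fisher matrix applied to the parameter error. Every stationary point is then optimal, and the only danger is escape to infinity. Without realizability, radial unboundedness still confines the flow, but it may confine it near a spurious local minimum. For hat functions radial unboundedness is unavailable, and we exclude escape by a separate argument.

**Literature review:** The tabular theory is due to Mei et al. (2020). For misspecified classes, existing bounds involve a transfer error or a concentrability coefficient for the current policy (Agarwal et al., 2021; Cayci et al., 2024). Bounds for the plain gradient also assume a uniformly nondegenerate Fisher matrix (Liu et al., 2020). These conditions control, by hypothesis, the error on abandoned actions. Bhandari and Russo (2024) assume that the single-period problem has no suboptimal stationary points, which for one state is the property we investigate. Russo (2020) bounds the suboptimality of stationary points under state aggregation, with unrestricted distributions on finitely many actions. We also aggregate states, but we approximate in the action as well.

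Lin et al. (2025) show that approximation error does not characterize convergence in unregularized finite bandits. Dymetman (2026) describes collapse in a fixed misspecified class under weak regularization, and Huang et al. (2026) prove a transient collapse for tabular policies. Our trap is permanent, occurs at every temperature, and persists while the approximation error tends to zero. Polynomial and spline exponential families were analyzed by Barron and Sheu (1991) for the opposite KL divergence, where the problem is convex.

Our results have classical linear counterparts. Unweighted $L^2$ projection onto hat functions is bounded in the supremum norm on every grid (Ciesielski, 1963). Projection onto polynomials has norm of order $\sqrt n$ (Gronwall, 1913). Our dilation is an algebraic version of the Pohozaev multiplier. For Pólya's inequality, see Lubinsky (1997).

**Main contributions of this paper:**

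1. We prove global linear convergence for hat functions, with neither realizability nor radial unboundedness (Theorem 1).
2. We prove the same for Bernstein polynomials under an $o(\sqrt t)$ modulus of continuity (Theorem 2).
3. We construct persistent traps, which show that $o(\sqrt t)$ cannot be weakened to $O(\sqrt t)$ (Theorem 3).

## 2. Formulation and the statement of the main results

Let $S$ be a compact metric space with an initial distribution $\rho$ of full support. Let $A=[-1,1]$, with uniform probability measure $\mu$. Fix $\gamma\in[0,1)$ and $\tau>0$. For a cost $c$, a transition kernel $P$ and a policy $\pi$, set

$$V^\pi(s)=\mathbb E^\pi_s\sum_{i\ge0}\gamma^i\Big(c(s_i,a_i)+\tau\log\frac{d\pi}{d\mu}(a_i|s_i)\Big),\qquad Q^\pi(s,a)=c(s,a)+\gamma\int V^\pi(s')P(ds'|s,a).$$

We write $\pi^*,V^*,Q^*$ for the optimal policy and its value functions.

**Assumption 1.** The cost $c$ is continuous and $|c|\le1$. Moreover, $P(ds'|s,a)=p(s'|s,a)\rho(ds')$ with $p$ continuous.

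For finite $S$ this asks only for continuity in the action, apart from the normalization of $c$.

For each $n$, let $\mathcal B_n$ be a finite Borel partition of $S$ into cells of positive $\rho$-measure. We require the largest diameter to tend to zero. Let $b_0,\dots,b_n$ be one of the following bases:

- the *hat functions* of an arbitrary grid $-1=x_0<\dots<x_n=1$, with mesh size tending to zero;
- the *Bernstein polynomials* $b_j(a)=2^{-n}\binom nj(1+a)^j(1-a)^{n-j}$.

The features are $g_{B,j}(s,a)=\mathbf 1_B(s)b_j(a)$ for $B\in\mathcal B_n$, and they take values in the simplex. Put $\pi_\theta(da|s)\propto e^{\langle\theta,g(s,a)\rangle}\mu(da)$ and $V(\theta)=\int V^{\pi_\theta}d\rho$. The policy gradient flow is

$$\dot\theta_t=-\nabla V(\theta_t).\tag{2}$$

Let $\varepsilon_n$ be the uniform distance from $Q^*$ to the functions $\langle\theta,g(s,a)\rangle+\beta(s)$, where $\beta$ is bounded. Under Assumption 1 we have $\varepsilon_n\to0$. Section 3.2 gives the elementary bound

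$$0\le\inf_\theta V(\theta)-V^*(\rho)\le\frac{\varepsilon_n^2}{2\tau(1-\gamma)}.\tag{3}$$

Thus the class contains good policies, and the issue is whether the flow finds them.

**Definition 1.** The refinement is *globally convergent* if for every $M\ge1/(1-\gamma)$ there is $n_0$ such that the following hold for all $n\ge n_0$.

1. Exactly one policy in the class minimizes $V$. It is the only stationary policy with value at most $M$.
2. If $V(\theta_0)\le M$, then $\theta_t$ converges, and for some $C_{n,\theta_0}>0$,
$$V(\theta_t)-\min V\le e^{-t/C_{n,\theta_0}}\big(V(\theta_0)-\min V\big)\qquad\text{for all }t\ge0.$$

The uniform policy $\theta_0=0$ always satisfies $V(\theta_0)\le M$.

### Hat functions

**Theorem 1 (Linear convergence with hat functions).** *Under Assumption 1, refinement by hat functions is globally convergent.*

### Bernstein polynomials

**Assumption 2.** There is a function $\omega>0$ with $\omega(t)=o(\sqrt t)$ as $t\downarrow0$ such that, for all $s,s'$ and $a\ne a'$,

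$$|c(s,a)-c(s,a')|+|p(s'|s,a)-p(s'|s,a')|\le\omega(|a-a'|).$$

**Theorem 2 (Linear convergence with Bernstein polynomials).** *Under Assumptions 1 and 2, refinement by Bernstein polynomials is globally convergent.*

If $S$ is a single point, then $n_0$ in both theorems is independent of $M$, so every initialization is covered.

**Example 1 (Approximation rates).** Let $S$ be finite, with singleton cells, and let $c$ and $p$ be of class $C^\alpha$ in the action. By (3) and standard approximation bounds, the limit of the flow is $O(n^{-2\alpha})$-optimal for Bernstein polynomials when $\alpha>\frac12$. It is $O(n^{-2\min(\alpha,2)})$-optimal for hat functions on uniform grids when $\alpha>0$.

### Failure of Bernstein polynomials at the threshold

**Theorem 3 (Persistent traps).** *Let $S$ be a single point. Let $J=[-1,\bar a]$ with $|\bar a|<1$. Let $c_0$ be a polynomial with $|c_0|<1$ on $A$ and $c_0'>0$ on $J$. Then there are costs $c\in C^{1/2}(A)$, arbitrarily close to $c_0$ in the supremum norm, with the following property.*

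*For infinitely many $n$, the Bernstein parameter space has a nonempty open subset $U_n$ that contains a local minimizer of $V$. No continuous path along which $V$ is nonincreasing can leave $U_n$. For all $\theta\in U_n$,*

$$\pi_\theta(A\setminus J)\le\frac C{\sqrt n},\qquad\Big|V(\theta)-V^*-\frac{\tau}{1-\gamma}\log\frac1{\pi^*(J)}\Big|\le\frac Cn,$$

*whereas $\min V-V^*\le C/n$. The constant $C$ does not depend on $n$.*

The trap holds for (2), for the natural gradient flow, and for every other basis of the same polynomial space. Shrinking $J$ makes the gap arbitrarily large.

**Example 2.** Take $c_0(a)=-\frac13(a+\frac12)^2$ and $J=[-1,-\frac34]$. The cost $c_0$ is realizable for $n\ge2$, so the Bernstein flow converges to $\pi^*$ from every initialization (Chen et al., 2026, Theorem 9). After an arbitrarily small perturbation, it can remain concentrated on $J$ forever, although the best action is $a=1$. For the same perturbed cost, hat functions on fine grids converge from every initialization.

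## 3. Proofs

### 3.1 Basic notation and definitions

We write $\mathbb P_n$ for the real polynomials of degree at most $n$, and $[v]$ for the coefficient of $x^n$ in $v\in\mathbb P_n$. Lebesgue measure is $|\cdot|$, and integrals without a stated measure are Lebesgue integrals. The $\frac12$-Hölder seminorm is $[\,\cdot\,]_{1/2}$, and $\operatorname{osc}f=\sup f-\inf f$. Constants $C$ may change from line to line. We often use

$$\Psi(y)=1-(1-y)e^y.$$

It satisfies $\Psi'(y)=ye^y$ and $\Psi(y)\ge C^{-1}\min(y^2,1)$, and also $\Psi(y)\le Cy^2$ for $|y|\le1$.

For a function $f$ on $A$, let $\pi_f\propto e^f\mu$. Given a target $q$ and functions $f,\hat q$ in the span of the basis, put

$$r=q-\hat q,\qquad u=f-\hat q-\mathbb E_{\pi_f}(f-q),\qquad w=e^{u+\hat q}.$$

Then $u$ lies in the span, $f-q$ differs from $u-r$ by a constant, and

$$\operatorname{Cov}_{\pi_f}(f-q,v)=\int v(u-r)w\Big/\int w.\tag{4}$$

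### 3.2 Basic results on entropy regularized MDPs

Let $\kappa=\max p$. The discounted occupancy measure started from $\rho$ satisfies

$$d^\pi=(1-\gamma)\rho+\gamma\iint P(\cdot|s,a)\pi(da|s)d^\pi(ds),\qquad\text{so}\qquad(1-\gamma)\rho\le d^\pi\le\kappa\rho.\tag{5}$$

The soft advantage $\mathcal A^\pi=Q^\pi+\tau\log\frac{d\pi}{d\mu}-V^\pi$ has mean zero under each $\pi(\cdot|s)$, and $\mathcal A^{\pi^*}=0$. We use the policy gradient formula and the performance difference identity (Chen et al., 2026, Proposition 1 and Lemma 10). For policies with bounded log densities, they state that

$$\nabla V(\theta)=\frac1{1-\gamma}\iint\mathcal A^{\pi_\theta}\,g\,\pi_\theta(da|s)\,d^{\pi_\theta}(ds),\tag{6}$$

$$V^\pi(\rho)-V^{\bar\pi}(\rho)=\frac1{1-\gamma}\int\Big[\int\mathcal A^{\bar\pi}\,d(\pi-\bar\pi)+\tau\operatorname{KL}(\pi|\bar\pi)\Big]d^\pi(ds).\tag{7}$$

If a log density ratio has oscillation at most $z$, then the KL divergence is at most $z^2/8$. Indeed, the divergence equals $\int_0^1t\operatorname{Var}_t\,dt$, where $\operatorname{Var}_t\le z^2/4$ is the variance of the log ratio along the exponential interpolation. Taking $\bar\pi=\pi^*$ in (7) now proves (3).

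For a cell $B$, set

$$f_B=\sum_j\theta_{B,j}b_j,\qquad q_B=-\frac1{\tau\,d^{\pi_\theta}(B)}\int_BQ^{\pi_\theta}(s,\cdot)\,d^{\pi_\theta}(ds).$$

Then (6) becomes

$$\partial_{B,j}V(\theta)=\frac{\tau\,d^{\pi_\theta}(B)}{1-\gamma}\operatorname{Cov}_{\pi_{f_B}}(f_B-q_B,b_j).\tag{8}$$

Adding a constant to $f_B$ does not change the policy. We therefore work in the flow-invariant subspace $\Theta=\{\theta:\sum_j\theta_{B,j}=0\text{ for all }B\}$, on which $\theta\mapsto\pi_\theta$ is injective.

The function $V$ is smooth, because $V^{\pi_\theta}$ is the resolvent $(I-\gamma P_{\pi_\theta})^{-1}$ applied to a running cost, and both depend smoothly on $\theta$. Along (2) we have $\int_0^t\|\nabla V\|^2\le V(\theta_0)-V^*(\rho)$. Hence

$$\int_0^t\|\nabla V(\theta_{t'})\|\,dt'\le C\sqrt t,\tag{9}$$

and the flow exists for all time.

Now fix $M$ and put $\Lambda=1+M+2/(1-\gamma)$. Since $V^\pi\ge-1/(1-\gamma)$, we have $\int|V^{\pi_\theta}|d\rho\le\Lambda-1$ on $\{V\le M\}$. On this set, therefore:

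**(R)** $|Q^{\pi_\theta}|\le\kappa\Lambda$, and the modulus of continuity of $Q^{\pi_\theta}$ is at most $\Lambda$ times a common modulus of $c$ and $p$. This holds both jointly in $(s,a)$ and in $a$ alone.

This is the only way in which $M$ affects $n_0$. For one state, $Q^\pi$ equals $c$ plus an irrelevant constant, so we may take $\Lambda=1$.

**Proposition 1.** *There is $\eta_0>0$, independent of $n$, such that both conclusions of Definition 1 follow from these conditions:*

*(a) every stationary point with $V(\theta)\le M$ satisfies $\|\mathcal A^{\pi_\theta}\|_\infty\le\eta_0$;*

*(b) every trajectory starting in $\{V\le M\}$ has an accumulation point as $t\to\infty$.*

*Proof.* Take $\eta_0\le1$. Let $\bar\theta$ be a stationary point as in (a), with policy $\bar\pi$. By (a) and (R), $\log\frac{d\bar\pi}{d\mu}$ has oscillation in $a$ at most $R=(2+2\kappa\Lambda)/\tau$. It is therefore bounded by $R$.

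Let $\pi=\pi_\theta$ be such that $h=\log\frac{d\pi}{d\bar\pi}$ satisfies $|h|\le2R$, and put $N=\iint h^2\,d\bar\pi\,d\rho$. The constants below do not depend on $n$.

Let $\Delta$ be the total variation norm of $d^\pi\otimes\pi-d^{\bar\pi}\otimes\bar\pi$. By (5), $\Delta\le\gamma\Delta+C\sqrt N$. Hence $|d^\pi-d^{\bar\pi}|\le\kappa\Delta\rho\le C\sqrt N\rho$.

The function $h$ equals $\langle\theta-\bar\theta,g\rangle$ plus a function of $s$. Stationarity and (6) thus give $\iint\mathcal A^{\bar\pi}h\,d\bar\pi\,d^{\bar\pi}(ds)=0$. So (7) can be written as

$$\begin{aligned}(1-\gamma)\big(V(\theta)-V(\bar\theta)\big)={}&\tau\iint\Psi(h)\,d\bar\pi\,d^\pi(ds)+\iint\mathcal A^{\bar\pi}(e^h-1-h)\,d\bar\pi\,d^{\bar\pi}(ds)\\&+\iint\mathcal A^{\bar\pi}(e^h-1)\,d\bar\pi\,(d^\pi-d^{\bar\pi})(ds).\end{aligned}$$

The first term is at least $C^{-1}N$, and the other two are at most $C\eta_0N$ in absolute value. For small $\eta_0$ we obtain

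$$V(\theta)-V(\bar\theta)\ge C^{-1}N.$$

This applies in both directions to any two stationary points in $\{V\le M\}$, so there is at most one. Moreover, $N\ge\int\operatorname{Var}_{\bar\pi}\langle\theta-\bar\theta,g\rangle\,d\rho$, which is a positive definite form on $\Theta$. Hence the Hessian at $\bar\theta$ is positive definite.

An accumulation point of a gradient trajectory is stationary. By (b), $\bar\theta$ exists and every trajectory from $\{V\le M\}$ accumulates at it. Since $\bar\theta$ is a nondegenerate minimum, each such trajectory converges to it. In particular, $\bar\theta$ is the global minimizer.

The ratio $(V-V(\bar\theta))/\|\nabla V\|^2$ is bounded near $\bar\theta$, and it is continuous elsewhere on the compact closure of the trajectory. This is a Polyak–Łojasiewicz inequality along the flow, and Grönwall's inequality gives the rate. ∎

For $s\in B$, the function $\mathcal A^{\pi_\theta}(s,\cdot)$ has mean zero. Up to a constant it equals $\tau(f_B-q_B)+\big(Q^{\pi_\theta}(s,\cdot)+\tau q_B\big)$. By (R), the second term tends to zero uniformly as the cells shrink. Thus (a) holds for large $n$ once we prove that

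$$\operatorname{osc}(f_B-q_B)\to0\quad\text{as }n\to\infty,\text{ uniformly over cells and stationary points in }\{V\le M\}.\tag{10}$$

### 3.3 Proof of the main results

#### 3.3.1 Proof of Theorem 1

**Lemma 4.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $q$ be continuous, with oscillation at most $\epsilon\le\epsilon_0$ on every grid interval. Let $f$ lie in the span of the hat functions.*

*(i) If $\operatorname{Cov}_{\pi_f}(f-q,b_j)=0$ for all $j$, then $\operatorname{osc}(f-q)\le C\epsilon$, with $C$ absolute.*

*(ii) There is $C'$, depending only on the grid and a bound for $\|q\|_\infty$, such that if $\operatorname{osc}f\ge C'$, then some $v$ in the span satisfies*

$$\operatorname{osc}(f-v)\le C',\qquad\operatorname{Cov}_{\pi_f}(f-q,v)\ge\frac1{C'\operatorname{osc}f}.$$

*Proof.* Let $\hat q$ interpolate $q$ at the nodes, so that $|r|\le\epsilon$. Write $u_j=u(x_j)$.

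For $z>0$, let $\alpha(z)$ and $\beta(z)$ be the means of the densities on $[0,z]$ proportional to $(z-t)e^{-t}$ and $te^{-t}$, respectively. Set $\alpha(0)=\beta(0)=0$. Note that $z-\beta(z)$ is the mean for $(z-t)e^t$.

Comparing likelihood ratios shows that $\alpha$, $\beta$ and $z-\beta(z)$ are increasing, and that $\beta>\alpha$ for $z>0$. At infinity, $\alpha\to1$ and $\beta\to2$. At zero, $\beta-\alpha\sim z/3$. Therefore

$$\beta(z)-\alpha(z)\ge C^{-1}\min(z,1).\tag{11}$$

For $x\ge y$, define $m(x,y)=x-\alpha(x-y)$ and $m(y,x)=x-\beta(x-y)$. By the monotonicity above, $m$ is increasing in its second argument.

Let $T$ be a grid interval with endpoints $x_j$ and $x_k$. The mean of $u$ on $T$ for the weight $b_je^u$ is exactly $m(u_j,u_k)$. Under this weight, the nonnegative function $\max_Tu-u$ has mean at most $2$. The extra factor $e^{\hat q}$ changes that mean by a factor between $e^{-\epsilon}$ and $e^\epsilon$. Thus

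$$\int_Tb_j(u-r)w=\big(m(u_j,u_k)+O(\epsilon)\big)\int_Tb_jw,\tag{12}$$

with an absolute implied constant.

(i) Let $x=\max u$ and $y=\min u$. By (4) and (12), stationarity at a maximizing node gives $m(x,y)\le C\epsilon$. At a minimizing node it gives $m(y,x)\ge-C\epsilon$. Subtracting these and using (11), we get $x-y\le C\epsilon$.

(ii) Fix $K\ge1$ with $\beta(K)\ge\frac74$. Call a node *high* if $u_j>\frac32$ and *low* if $u_j<-K$. Let $v=\sum u_jb_j$, where the sum runs over the high and low nodes. Then $f-v$ has bounded oscillation.

If $j$ is high, then $m(u_j,u_k)\ge u_j-1\ge\frac12$. If $j$ is low and $k$ is not high, then $m(u_j,u_k)\le m(u_j,\frac32)\le-\frac14$. So, unless $T$ joins a high node to a low node, each term of $v$ satisfies

$$u_j\int_Tb_j(u-r)w\ge\tfrac18|u_j|\int_Tb_jw.\tag{13}$$

If $T$ joins a high node to a low node, then $v=u$ on $T$. Under the weight $e^u$, the variable $\max_Tu-u$ is exponential, truncated to an interval of length at least $\frac52$. Its variance is bounded below. Since $u(u-r)\ge\frac12(u^2-\epsilon^2)$, we get

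$$\int_Tv(u-r)w\ge C^{-1}\int_Tw.\tag{14}$$

Every grid interval thus contributes a nonnegative amount to (4). It remains to find one that contributes enough. From here on, constants may depend on the grid and on $\|q\|_\infty$.

Let $z=\operatorname{osc}u$ and $x=\max u$. If $\operatorname{osc}f$ is large, then $z$ is comparable to it and exceeds $K+\frac32$. We have $\int w\le Ce^x$. Also $x\ge-\epsilon$, because $\int(u-r)w=0$.

If $x>\frac32$, take an interval $T$ adjacent to a maximizing node $j$. Then $\int_Tb_jw\ge e^x/(Cz)$, and (13) or (14) gives the claim.

Otherwise there are no high nodes, and some $T$ joins a low node $j$ to a node that is not low. On $T$ we have $u\ge-K-|u_j|b_j$. Hence $|u_j|\int_Tb_jw\ge1/(C|u_j|)\ge1/(Cz)$, and (13) gives the claim. ∎

*Proof of Theorem 1.* By (R), the functions $q_B$ are uniformly bounded and equicontinuous on $\{V\le M\}$. So Lemma 4 applies for large $n$, and part (i) gives (10).

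Fix such an $n$. On $\Theta$, the norm $\|\theta_B\|$ is comparable to $\operatorname{osc}f_B$. When $\|\theta_B\|$ is large, (5), (8) and part (ii) give

$$\langle\nabla_BV,\theta_B\rangle\ge\frac1{C\|\theta_B\|}-C\|\nabla V\|.$$

For the remaining cells the left side is at least $-C\|\nabla V\|$. Summing over cells, we find $R_1$ such that

$$\frac d{dt}\|\theta_t\|^2\le C\|\nabla V(\theta_t)\|-\frac{\mathbf 1\{\|\theta_t\|\ge R_1\}}{C\|\theta_t\|}.$$

Dropping the last term and using (9) gives $\|\theta_t\|\le C(1+t)^{1/4}$. Suppose that $\|\theta_t\|\ge R_1$ for all large $t$. Keeping the last term then gives $\|\theta_t\|^2\le C(1+\sqrt t)-C^{-1}t^{3/4}$, which is eventually negative. Hence the trajectory returns to a fixed ball at arbitrarily large times. This proves (b), and Proposition 1 applies. ∎

#### 3.3.2 Proof of Theorem 2

**Lemma 5.** *For every $B_0$ there is $K\ge2$ with the following property. Let $n\ge1$ and $0<H\le1/K$. Suppose that $\hat q\in\mathbb P_n$ and $r$ satisfy, on $A$,*

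$$|\hat q|\le B_0,\qquad|\hat q'|\le B_0n,\qquad|r|\le H/\sqrt n,\qquad[r]_{1/2}\le H.$$

*If $u\in\mathbb P_n$ satisfies $\int v(u-r)e^{u+\hat q}=0$ for all $v\in\mathbb P_n$, then $\|u\|_\infty<KH$.*

*Proof.* Put $\epsilon=H/\sqrt n$, $\eta=KH\le1$ and $w=e^{u+\hat q}$. Constants $C$ depend only on $B_0$. Suppose that $\|u\|_\infty\ge\eta$.

**Step 1: the set where $u$ is small.** Let $G=\{x\in A:|u(x)|<\eta\}$. Testing with $v=u$ gives $\int u^2w\le\epsilon^2\int w$. Since $\eta\ge2\epsilon$, at least three quarters of the mass of $w$ lies in $G$. Hence $G\ne\emptyset$, $\int w\le C|G|$, and

$$\int_Gu^2\le C\epsilon^2|G|.\tag{15}$$

In particular $u$ is not constant, and $G$ has finitely many components $I$. Each has at least one endpoint $e$ with $|u(e)|=\eta$. We call such an endpoint an *edge*.

Let $z_j$ be the complex zeros of $u$, with multiplicity, and let $\xi_j$ be the point of $A$ nearest to $z_j$. Since $|u|\le\eta$ on $I$, the Bernstein–Walsh inequality gives $|u(z)|\le7^n\eta$ for $|z-e|\le|I|$. Jensen's formula at an edge $e$ of $I$ therefore gives

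$$\sum_j\log^+\frac{|I|}{|e-z_j|}\le Cn.\tag{16}$$

**Step 2: the test function.** Let $x_I$ be the midpoint of $I$. Set $\ell(x)=x-x_I$ on each component $I$, and $\ell=0$ off $G$. The map $\sigma(x)=x-\ell(x)$ is nondecreasing. Define

$$v(x)=\operatorname{Re}\sum_j\big(x-\sigma(\xi_j)\big)\frac{u(x)}{x-z_j}.$$

Then $v\in\mathbb P_n$. Since $u'=u\sum_j(x-z_j)^{-1}$, we have

$$v=\ell u'+u\sum_jR_j,\qquad R_j(x)=\big(\sigma(x)-\sigma(\xi_j)\big)\frac{x-\operatorname{Re}z_j}{|x-z_j|^2}\ge0.$$

We claim that

$$\sum_j\int_GR_j\le Cn|G|.\tag{17}$$

If $x$ and $\xi_j$ lie in the same component, then $R_j(x)=0$. Otherwise

$$R_j(x)\le1+\frac{|\ell(x)|+|\ell(\xi_j)|}{|x-z_j|}.$$

When exactly one of $x,\xi_j$ lies in $I$, some edge $e$ of $I$ lies between them, and then $|x-z_j|\ge\max(|x-e|,|e-z_j|)$. Also, for any measurable set $Y$ and any $d>0$,

$$\int_Y\frac{dx}{\max(|x-e|,d)}\le2+2\log^+\frac{|Y|}d.$$

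Taking $Y=I$ and using (16), the terms with $\ell(x)$ contribute at most $\sum_ICn|I|$. Taking $Y=G$, the terms with $\ell(\xi_j)$ contribute at most

$$\sum_I|I|\Big(Cn+2\,\#\{j:\xi_j\in I\}\log\frac{|G|}{|I|}\Big).$$

Since $|I|\log(|G|/|I|)\le|G|$, this proves (17).

Now $u(u-r)\ge0$ off $G$, while $u(u-r)\ge-\epsilon^2/4$ and $w\le C$ on $G$. Testing with $v$ and using (17) therefore gives

$$\int_G\ell u'(u-r)w\le CH^2|G|.\tag{18}$$

**Step 3: the main term.** On each component, $\ell u'uw=\ell e^{\hat q}\,(\Psi(u))'$. Integrate by parts. Both boundary terms are nonnegative, and an edge contributes at least $C^{-1}\eta^2|I|$. Since $|(\ell e^{\hat q})'|\le Cn$, (15) gives

$$\int_G\ell u'uw\ge C^{-1}\eta^2|G|-Cn\int_Gu^2\ge(C^{-1}\eta^2-CH^2)|G|.\tag{19}$$

**Step 4: the term with $r$.** Fix a component $I$ with endpoints $e_-<e_+$, and put $\delta(x)=n^{-1}\sqrt{(x-e_-)(e_+-x)}$. Let $\tilde r$ be the piecewise linear interpolant of $r$ at the $n+1$ Chebyshev extreme points of $[e_-,e_+]$. Each $x\in I$ is within $C\delta(x)$ of the next such point in the direction of the nearer end of $I$. Hence

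$$|r-\tilde r|\le CH\sqrt\delta,\qquad|\tilde r|\le\epsilon,\qquad\int_I(\tilde r')^2\le nH^2.$$

We have $\int_I\delta^{-1}\le Cn$. Expanding $u$ in the Legendre polynomials of $I$ gives $\int_I\delta^2(u')^2\le\frac{n(n+1)}{n^2}\int_Iu^2$. By Cauchy–Schwarz,

$$\Big|\int_I\ell u'(r-\tilde r)w\Big|\le C|I|H\int_I\sqrt\delta\,|u'|\le C|I|H\sqrt n\,\|u\|_{L^2(I)}.$$

For the remaining part, write $u'e^u=(e^u-1)'$ and integrate by parts:

$$\Big|\int_I\ell u'\tilde rw\Big|\le C|I|\epsilon\eta+Cn\epsilon\int_I|u|+C|I|H\sqrt n\,\|u\|_{L^2(I)}.$$

By (15) and Cauchy–Schwarz, both $\int_G|u|$ and $\sum_I|I|\,\|u\|_{L^2(I)}$ are at most $C\epsilon|G|$. Summing over components gives

$$\Big|\int_G\ell u'rw\Big|\le C(H\eta+H^2)|G|.\tag{20}$$

Together, (18), (19) and (20) give $K^2\le C(K+1)$. This is false when $K$ is large. ∎

*Proof of Theorem 2.* At a stationary point in $\{V\le M\}$, (R) shows that $q_B$ is uniformly bounded and has modulus $\Lambda\omega/\tau$. Lemma 6 below provides $\hat q\in\mathbb P_n$ that meets the hypotheses of Lemma 5, with $B_0$ fixed and

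$$H=C\sup_{0<t\le1/n}\frac{\omega(t)}{\sqrt t}\longrightarrow0.$$

By (4), (8) and Lemma 5, $\operatorname{osc}(f_B-q_B)\le2(K+1)H$ for large $n$. This proves (10).

By (5),

$$V(\theta)\ge-\frac1{1-\gamma}+\tau\sum_B\rho(B)\operatorname{KL}(\pi_{f_B}|\mu).$$

For Bernstein polynomials, $\operatorname{KL}(\pi_f|\mu)\to\infty$ as the centered coefficient vector of $f$ tends to infinity (Chen et al., 2026, Theorem 6 and Example 2). So the sublevel sets of $V$ in $\Theta$ are compact. This proves (b), and Proposition 1 applies. ∎

#### 3.3.3 Proof of Theorem 3

Let $q_0=-c_0/\tau$. We will choose a constant $L\ge2$, then $K\ge\sqrt L$, and then degrees $n_1<n_2<\cdots$. In Steps 1–4, constants $C$ depend only on $q_0$ and $J$, while $C_L$ may also depend on $L$.

**Step 1: the cost.** Let $y$ be the increasing affine map that takes $J$ onto $[-1,1]$. In terms of Chebyshev polynomials of the first and second kinds, put

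$$\phi_n=\mathrm T_{n-2}(y)-\mathrm T_n(y)=2(1-y^2)\,\mathrm U_{n-2}(y).$$

On $J$ we have $|\phi_n|\le2$ and $|\phi_n'|\le Cn$, and $\phi_n$ vanishes at both ends of $J$. On $A\setminus J$ we have $\phi_n\le-4(n-1)(y-1)$. The leading coefficient satisfies $|[\phi_n]|=\frac12(4/|J|)^n$. Define

$$\epsilon_k=\frac K{\sqrt{n_k}},\qquad q=q_0+\mathbf 1_J\sum_k\epsilon_k\phi_{n_k},\qquad c=-\tau q,\qquad f_k=q_0+\sum_{j\le k}\epsilon_j\phi_{n_j}.$$

Choose the degrees so that $n_1>\max(2,\deg q_0)$ and

$$n_{k+1}\ge4n_k,\qquad2\sum_{j>k}\epsilon_j\le\frac1{n_k},\qquad\sup_A|f_{k-1}-q_0|\le\log n_k.$$

Since $\sum_k\epsilon_k\min(1,n_kt)\le CK\sqrt t$, the cost is in $C^{1/2}$. Taking $n_1$ large makes $\zeta=\|q-q_0\|_\infty$ as small as we wish. In particular we may assume $\zeta\le1$ and $|c|\le1$.

From now on $k$ is large, $n=n_k$ and $\epsilon=\epsilon_k$.

**Step 2: splitting the objective.** Let $\nu=\pi^*/\pi^*(J)$. Its density is proportional to $e^q$ and lies between $C^{-1}$ and $C$. Normalize $f\in\mathbb P_n$ by an additive constant so that $d\pi_f/d\nu=e^h$, where $h=f-q$. By (7),

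$$V-V^*=\frac\tau{1-\gamma}\big(F-\log\pi^*(J)\big),\qquad F=\int he^h\,d\nu.$$

Since $\nu(J)=1=\int e^hd\nu$, we have $F=D-\Gamma$, where

$$D=\int_J\Psi(h)\,d\nu,\qquad\Gamma=\int_{A\setminus J}(1-h)e^h\,d\nu.$$

Consider the policy $\pi_{f_k}$. On $J$ we have $|f_k-q|\le1/n$, and off $J$ we have $f_k-q\le\epsilon\phi_n$. So $Z=\int e^{f_k-q}d\nu$ lies between $e^{-1/n}$ and $e^{1/n}+C/(K\sqrt n)$. Here $h=f_k-q-\log Z$. For large $K$ it follows that

$$F\le2/n\quad\text{and}\quad D\le1/n\qquad\text{at }\pi_{f_k}.\tag{21}$$

We will prove that there are $\vartheta\in(0,1)$ and $C_1$, depending only on $q_0$ and $J$, such that

$$D\le L/n\quad\Longrightarrow\quad\Gamma\le\vartheta D+C_1/n.\tag{22}$$

**Step 3: the leading coefficient.** Assume $D\le L/n$, and let $E=\{x\in A:|h(x)|\le2\log n\}$. The function $(1-h)e^h$ is at most $1$ everywhere, and at most $(1+2\log n)/n^2$ off $E$. Hence

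$$D\ge(1-o(1))\,\nu(J\setminus E),\qquad\Gamma\le\nu(E\setminus J)+o(1/n).\tag{23}$$

In particular $l=|J\setminus E|\le CL/n$. From $\Psi(h)\ge C^{-1}\min(h^2,1)$ we also get

$$\int_{E\cap J}|f-f_k|\le C\sqrt{L/n}+\frac{CL\log n}n\le C\sqrt{L/n}.$$

Apply Lemma 7(i) below to $f-f_k$ on $E\cap J$. This gives $|[f-f_k]|\,(|J|/4)^n\le C_L/\sqrt n$. On the other hand, $|[f_k]|\,(|J|/4)^n=\epsilon/2$. Choosing $K\ge4C_L$, we obtain

$$|[f]|\,(|J|/4)^n\ge\epsilon/4.\tag{24}$$

**Step 4: the gain outside $J$ is less than the loss inside $J$.** Choose $E_1\subset E\setminus J$ of measure $t=\min(|E\setminus J|,n^{-3/4})$, and put $E'=(E\cap J)\cup E_1$.

The polynomial $f-f_{k-1}$ has leading coefficient $[f]$. Its absolute value is at most $|f-f_k|+2\epsilon$ on $E\cap J$, and at most $3\log n$ on $E_1$. So its mean absolute value on $E'$ is at most $C\epsilon$. With $W$ as in Lemma 7, part (i) of that lemma and (24) give

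$$\log\frac{|E'|}{|J|}+W(E')\le\frac Cn.$$

Since $|E'|=|J|+t-l$ and $(t-l)^2=o(1/n)$, this means that

$$t-l+|J|\,W(E')\le C/n.\tag{25}$$

The constant here does not depend on $L$. It follows that $t\le C_L/n<n^{-3/4}$. So $t=|E\setminus J|$, and we may take $E'=E$. It also follows that $W(E)\le C_L/n$.

Let $l_1$ and $l_2$ be the measures of $J\setminus E$ in the left and right halves of $J$. We claim that, for an absolute constant $\delta_0\in(0,\frac12)$,

$$t\le l_1+(1-\delta_0)l_2+C/n.\tag{26}$$

This is immediate if $l\ge2t$. Otherwise, let $Y$ be the part of $J\setminus E$ in the right half. For $x\in Y$ we have $t\le|E\cap(x,\infty)|\le\frac12|J|+t\le\frac23|E|$. Lemma 7(ii) gives $|J|\,W(E)\ge\delta_0l_2$, and (26) follows from (25).

Next we locate $E\setminus J$. Choose $d_0>0$ such that $q_0$ is decreasing on $[-1,\bar a+d_0]\subset A$. Let $E_2=E\cap[\bar a+d_0,1]$.

Between a point of $E\cap J$ and a point of $E_2$, the complement of $E$ has measure at least $d_0/2$. For such pairs, the integrand defining $W(E)$ is at least $\log(1+d_0/4)$. The measure $\chi$ of Lemma 7 satisfies $\chi(E\cap J)\ge\frac12$ and $\chi(E_2)\ge C^{-1}\sqrt{|E_2|}$. Thus $\sqrt{|E_2|}\le CW(E)$, and so $|E_2|\le C_L/n^2$.

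Let $\bar\nu$ be the density of $\nu$ at $\bar a$, and let $\delta_1=q_0(\frac{\bar a-1}2)-q_0(\bar a)>0$. The density of $\nu$ is at most $\bar\nu$ on $[\bar a,\bar a+d_0]$. It is at least $e^{-\zeta}\bar\nu$ on $J$, and at least $e^{\delta_1-\zeta}\bar\nu$ on the left half of $J$. By (26),

$$\nu(E\setminus J)\le\bar\nu t+\frac{C_L}{n^2}\le e^\zeta\max(e^{-\delta_1},1-\delta_0)\,\nu(J\setminus E)+\frac Cn.$$

Fix $\vartheta$ strictly between $\max(e^{-\delta_1},1-\delta_0)$ and $1$. For small $\zeta$, the last display and (23) prove (22).

**Step 5: the trap.** Choose $L$ with $(1-\vartheta)L-C_1>3$, and set

$$U_n=\{\theta:\ D<L/n,\ F<3/n\}.$$

This set is open, and it is nonempty by (21). By (22), $F>3/n$ wherever $D=L/n$. So no continuous path with nonincreasing $F$ can leave $U_n$.

The closure of $U_n\cap\Theta$ is compact, as in the proof of Theorem 2. The minimum of $F$ on it is at most $2/n$, so it is attained inside $U_n$. This gives the local minimizer.

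On $U_n$, (22) gives $-C_1/n\le F<3/n$, which is the stated estimate for $V$. With $m=\pi_\theta(J)$, Jensen's inequality gives

$$\tfrac12(1-m)^2\le m\log m-m+1\le D<L/n.$$

Finally, $\varepsilon_n=O(n^{-1/2})$ by Lemma 6, so (3) gives $\min V-V^*=O(1/n)$. ∎

### 3.4 Additional useful results

**Lemma 6 (Jackson approximation).** *Suppose that $|q(x)-q(x')|\le H\sqrt{|x-x'|}$ whenever $x,x'\in A$ and $|x-x'|\le1/n$. Then there is $\hat q\in\mathbb P_n$ such that, on $A$ and with $C$ absolute,*

$$|q-\hat q|\le CH/\sqrt n,\qquad|\hat q'|\le CH\sqrt n,\qquad[q-\hat q]_{1/2}\le CH.$$

*Proof.* Let $\bar q$ be the piecewise linear interpolant of $q$ at spacing $1/n$, extended by constants to $[-2,2]$. It is $H\sqrt n$-Lipschitz, and it is within $H/\sqrt n$ of $q$ on $A$.

Jackson's kernel is a nonnegative even trigonometric polynomial of degree at most $n$, with mass one and first absolute moment $O(1/n)$ (DeVore and Lorentz, 1993, Chapter 7). Convolving $\bar q(2\cos t)$ with it gives a function $\hat q(2\cos t)$ with $\hat q\in\mathbb P_n$. The convolution changes values by at most $CH/\sqrt n$ and does not increase the Lipschitz constant in $t$. Since $|2\sin t|\ge1$ when $2\cos t\in A$, the first two bounds follow.

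For the third bound, use the first at distances above $1/n$. At smaller distances, use the second together with the hypothesis. ∎

Let $E\subset A$ be a Borel set of positive measure, and put $\varphi(x)=|E\cap(x,\infty)|$. Let $\chi$ be the probability measure on $E$ with density proportional to $\big(\varphi\,(|E|-\varphi)\big)^{-1/2}$. Its image under $\varphi$ is the arcsine law on $[0,|E|]$. Define

$$W(E)=\iint\log\frac{|x-x'|}{|\varphi(x)-\varphi(x')|}\,\chi(dx)\,\chi(dx').$$

The integrand is nonnegative, because for $x'<x$ we have $x-x'=|\varphi(x)-\varphi(x')|+|(x',x)\setminus E|$.

**Lemma 7 (Pólya's inequality with a deficit).** *The following hold with absolute constants.*

*(i) For every $v\in\mathbb P_n$,*

$$|[v]|\,\Big(\frac{|E|}4\Big)^ne^{nW(E)}\le\frac C{|E|}\int_E|v|.$$

*(ii) Let $t>0$, and let $Y\subset A\setminus E$ be a Borel set with $|Y|\le2t$. If $t\le\varphi\le\frac23|E|$ on $Y$, then $W(E)\ge|Y|/(C|E|)$.*

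*Proof.* (i) We may assume that $[v]\ne0$ and that $|v|$ has mean one on $E$. For two measures, write $\mathcal I(\chi_1,\chi_2)=\iint\log|x-z|\,\chi_1(dx)\chi_2(dz)$. An interval of length $|E|$ has logarithmic capacity $|E|/4$, and its equilibrium measure is the arcsine law. Hence

$$\mathcal I(\chi,\chi)=\log(|E|/4)+W(E).$$

Let $\tilde\chi$ be the average, over complex $\lambda$ with $|\lambda|=1$, of the normalized zero counting measure of $v-\lambda$. Averaging the factorization of $v-\lambda$ gives

$$n\int\log|x-z|\,\tilde\chi(dz)=\log^+|v(x)|-\log|[v]|.$$

Since $|v|=1$ on the support of $\tilde\chi$, we have $n\,\mathcal I(\tilde\chi,\tilde\chi)=-\log|[v]|$.

Compactly supported probability measures of finite energy satisfy $\mathcal I(\chi,\chi)+\mathcal I(\tilde\chi,\tilde\chi)\le2\,\mathcal I(\chi,\tilde\chi)$ (Saff and Totik, 1997, Lemma I.1.8). Therefore

$$\log|[v]|+n\log\frac{|E|}4+nW(E)\le2\int\log^+|v|\,d\chi.$$

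With respect to normalized Lebesgue measure on $E$, the density of $\chi$ has $L^{3/2}$ norm equal to an absolute constant. Also $(\log^+|v|)^3\le2|v|$. By Hölder's inequality, the right side is at most an absolute constant.

(ii) For $x'<x$, write $\Delta=|\varphi(x)-\varphi(x')|$. If $\Delta\ge t/2$, then $|Y\cap(x',x)|/\Delta\le4$. Since $\log(1+z)\ge z/3$ on $[0,4]$, the integrand of $W(E)$ is then at least $|Y\cap(x',x)|/(3\Delta)$.

Fix $y\in Y$ and put $d=\varphi(y)$. Consider the pairs with $\varphi(x)<d/2$ and $d<\varphi(x')<3d/2$. They satisfy $x'<y<x$ and $t/2\le\Delta\le3d/2$. Their $\chi\otimes\chi$ mass is at least $d/(C|E|)$. Integrating over $y\in Y$ by Fubini's theorem gives the claim. ∎

## 4. Conclusion

A vanishing approximation error does not guarantee that entropy-regularized policy gradient approaches the optimum, even when the regularizer is radially unbounded. With hat functions, refinement suffices for all continuous data. With polynomials, it suffices for a modulus $o(\sqrt t)$ and can fail for a modulus $O(\sqrt t)$.

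Our results concern one-dimensional actions and exact gradients, and we do not estimate how the rate constant depends on $n$. Theorem 3 produces an open set of trapped initializations. Whether the flow started from the uniform policy can enter such a trap remains open.
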